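# Stretching has a Price: The One-Ninth Law for Denoising Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Which Lyapunov spectra can a diffusion sampler have?

We follow the exact-score DDIM chain down to zero noise. For the probability flow and arbitrary data of dimension $d$ in $\mathbb R^n$, we prove that every mean Lyapunov exponent is $O_n(n-d)$. This order is optimal. The classical Fisher information estimate gives $\sqrt{n-d}$.

For data whose noise predictor is uniformly small, a class that includes singular fractal measures, we determine all possible spectra to leading order. A spectrum occurs if and only if its total expansion is at most one ninth of its total contraction. The answer is the same for the flow and for every discrete schedule whose logSNR steps are at most two. As a consequence, the Kaplan–Yorke number of the chain is asymptotically at most $n-8/9$ on fractals whose dimension tends to $n$. We also obtain the sharp bound $1+(n-d)/8$ on the dimension of a latent interpolation.

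## 1 Introduction

Dooms (2026) treats the DDIM chain as a partitioned iterated function system and reads a fractal dimension off its Lyapunov spectrum. That paper computes the spectrum for Gaussian data. For other data it assumes a suppression field of one sign, which lowers every exponent. Yet the score already has a rigid structure, because its values at all noise levels come from a single distribution. Which spectra does this structure allow, if no sign is assumed?

We study the spectrum along the path of a typical seed as the noise tends to zero, since this is the limit that detects fractal data. The main answer is the inequality
$$\sum_{\ell_i>0}\ell_i\;\le\;\frac19\sum_{\ell_i<0}|\ell_i| .$$
There are four contributions.

- **Entropy bound (Section 3).** For the probability flow of any distribution with finite variance, the expected logarithm of every singular value is bounded linearly by the entropy removed.
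- **The one-ninth law (Section 4).** If the noise predictor has size at most $\eta$, the exponents are $O(\eta^2)$. The inequality above holds for almost every seed, with error $O(\eta^{7/3})$.
- **Classification (Section 5).** At order $\eta^2$ there is no other constraint. We realise each admissible spectrum by data tuned to their own sampler, and we compute the spectrum of an explicit isotropic fractal.
- **Practical implications (Section 6).** We identify the dimensions that the spectrum measures and show that the Kaplan–Yorke number misses the dimension of the samples by a definite amount.

Chandramoorthy and de Clercq (2025) relate finite-time Lyapunov vectors of samplers to the tangent spaces of a data manifold. Stancevic and Ambrogioni (2025) express entropy production through local exponents, and Sarkar (2026) computes the local exponent between two modes. These works do not classify spectra. The closest mathematics concerns isotropic Brownian flows, whose exponents in the gradient case are proportional to $n-4i$ (Le Jan, 1985; Baxendale and Harris, 1986). Our isotropic example reproduces their progression. Our inequalities require neither isotropy nor independent increments.

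We borrow three ideas: maximal functions for comparing trajectories (Crippa and De Lellis, 2008), the cancellation of minors from compensated compactness (Tartar, 1979), and Riesz products (Peyrière, 1975).

## 2 Background

### 2.1 The Denoising Chain at Vanishing Noise

Let $\mu$ be the data distribution. In the usual DDIM notation, put $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$ and $y=x_t/\sqrt{\bar\alpha_t}$. We call $\tau=\log(1/\sigma)=\frac12\log\mathrm{SNR}_t$ the *level*, and $\sigma$ always means $e^{-\tau}$. Define
$$p_\tau=\mu*\mathcal N(0,\sigma^2I),\qquad \varepsilon_\tau=-\sigma\nabla\log p_\tau,\qquad A_\tau=\sigma^2\nabla^2\log p_\tau .$$
Here $\varepsilon_\tau$ is the optimal noise predictor, and $A_\tau=\sigma^{-2}\mathrm{Cov}(x_0\mid y)-I\succeq-I$.

The DDIM step from $\sigma$ to $\sigma'$ is $y\mapsto y-(\sigma-\sigma')\varepsilon_\tau(y)$ (Song et al., 2021). Its Jacobian is $I+(1-\sigma'/\sigma)A_\tau\succeq(\sigma'/\sigma)I$, so the step is a diffeomorphism.

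The continuous limit is the *probability flow* $\dot y=-\sigma\varepsilon_\tau(y)$, which transports $p_a$ to $p_b$ and underlies the map of Kim and Milman (2012). It exists globally, because Jensen's inequality gives $|\varepsilon_\tau|^2\le-2\log\big((2\pi\sigma^2)^{n/2}p_\tau\big)=O(1+|y|^2)$ on compact intervals of levels.

A *schedule* $\mathcal T$ is either a half-line, for the flow, or a sequence of levels increasing to infinity with gaps at most $1$. In the first case let $m$ be Lebesgue measure. In the second, let $m$ give each level the mass $1-\sigma'/\sigma$ of the step that starts there. Write $X_\tau$ for the map from the seed to level $\tau$, and $J_\tau$ for its Jacobian. For $a<b$ in $\mathcal T$,
$$X_b=X_a-\int_{[a,b)}\sigma\,\varepsilon_\tau(X_\tau)\,dm,\qquad J_b=J_a+\int_{[a,b)}A_\tau(X_\tau)J_\tau\,dm. \tag{1}$$
Moreover $\frac12(b-a)\le m([a,b))\le b-a$ and $\int_{[a,\infty)}\sigma\,dm=e^{-a}$.

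### 2.2 Lyapunov Spectra

**Definition 1 (Lyapunov Spectrum).** A *Lyapunov spectrum* at the seed $x$ is a limit point $\ell=(\ell_1,\dots,\ell_n)$, as $\tau\to\infty$, of
$$\tau^{-1}\big(\log s_1(J_\tau(x)),\dots,\log s_n(J_\tau(x))\big),$$
where $s_1\ge\dots\ge s_n$ are the singular values. Put $\ell^+=\sum_i\max(\ell_i,0)$ and $\ell^-=\sum_i\max(-\ell_i,0)$.

Dooms (2026) evaluates the Jacobian at a fixed point and divides by the number of steps. Dividing by $\tau$ lets us compare schedules. Nondegenerate Gaussian data have $\ell=0$. Restarting the chain at a later level preserves both the spectra and the null sets of seeds.

A *plane* $\omega$ is a unit simple $k$-vector, and $J\omega$ abbreviates $(\wedge^kJ)\omega$. Let $P_\tau(y)$ be the orthogonal projector onto the transported plane $J_\tau\omega$, viewed as a function of the current position $y=X_\tau(x)$. The product $s_1\cdots s_k=\|\wedge^kJ\|$ is comparable to the maximum of $|J\omega|$ over coordinate $k$-planes.

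Constants $c,C>0$ and implied constants depend only on $n$, unless stated otherwise.

## 3 Entropy Controls Every Exponent

In this section the chain is the probability flow, started at level $a$ with seed law $p_a$. Let $h$ denote differential entropy and put $\mathcal I(\tau)=\int|\varepsilon_\tau|^2p_\tau\le n$. Change of variables and de Bruijn's identity give
$$-\mathbb E\log\det J_b=h(p_a)-h(p_b)=\int_a^b\mathcal I(\tau)\,d\tau. \tag{2}$$
If $h(p_\tau)/\tau\to d-n$, we call $d$ the dimension of $\mu$. This is the usual entropy dimension (Guionnet and Shlyakhtenko, 2007).

Identity (2) determines the sum of the mean exponents. The classical identity $\mathcal I'=2\mathbb E\|A_\tau\|_F^2-2\mathcal I$ and Cauchy–Schwarz bound each of them by $\sqrt{n-d}$. The next theorem gains a full power by using cancellation between levels.

**Theorem 2 (Entropy Bound).** *For every $\mu$ with finite variance, all $a<b$ and all $i$,*
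$$|\mathbb E\log s_i(J_b)|\le C\big(1+h(p_a)-h(p_b)\big).$$
*In particular, if $\mu$ has dimension $d$, then $\limsup_{\tau\to\infty}\tau^{-1}|\mathbb E\log s_i(J_\tau)|\le C(n-d)$.*

### 3.1 Local Control of the Score

Put $\tilde p=p_{\tau+\frac12\log2}$ and $K(z)=(1+|z|)^{-n-3}$. Define
$$G_\tau(y)^2=\frac1{p_\tau(y)}\int K(z)\Big(\sqrt{\tilde p(y+\sigma z)}-\sqrt{p_\tau(y)}\Big)^2dz,\qquad H_\tau=G_\tau+G_\tau^2 .$$

**Lemma 3 (Local Control).**

(a) *$\int G_\tau^2\,p_\tau\le C\,\mathcal I(\tau+\frac12\log 2)$.*

(b) *Write $H=H_\tau(y)$. On the ball of radius $c\sigma/(1+H)$ about $y$,*
$$\frac{\sigma|\nabla p_\tau|+\sigma^2\|\nabla^2p_\tau\|}{p_\tau}+\|A_\tau\|\le CH,\qquad \sigma\|\nabla A_\tau\|\le CH(1+H)^2 .$$

(c) *Along a trajectory, $1+H_s\le C(1+H_t)\exp\big(C\int_s^tH\big)$ for $s\le t\le s+1$.*

*Proof.* Let $\phi$ be the density of $\mathcal N(0,I/2)$, so that $p_\tau=\int\phi(z)\tilde p(\cdot+\sigma z)\,dz$.

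(a) The $L^2$ translation inequality gives
$$\big\|\sqrt{\tilde p}(\cdot+\sigma z)-\sqrt{\tilde p}(\cdot+\sigma z')\big\|_2^2\le\sigma^2|z-z'|^2\,\|\nabla\sqrt{\tilde p}\|_2^2=\tfrac12|z-z'|^2\,\mathcal I(\tau+\tfrac12\log2).$$
Integrate against $K(z)\phi(z')$ and use the convexity of $u\mapsto(\sqrt v-\sqrt u)^2$.

(b) Put $r(z)=\tilde p(y+\sigma z)/p_\tau(y)$. Since $|r-1|\le2|\sqrt r-1|+(\sqrt r-1)^2$, we have $\int K|r-1|\le CH$. Consider
$$F(u)=\frac{p_\tau(y+\sigma u)}{p_\tau(y)}=1+\int\phi(z-u)(r(z)-1)\,dz .$$
Its first three derivatives are $O(H)$ for $|u|\le1$. As $F(0)=1$, we have $F\ge\frac12$ for $|u|\le c/(1+H)$. This gives the bounds on $\nabla p_\tau$, $\nabla^2p_\tau$ and $\nabla A_\tau$, and it gives $\|A_\tau\|\le C(H+H^2)$. When $H>1$, use instead $-I\preceq A_\tau\preceq\nabla^2F/F$.

(c) We have $\int Kr\ge c\int\phi r=c$ and $K*\phi\asymp K$. Hence
$$1+H_\tau(y)\asymp\int Kr\asymp M:=\frac1{p_\tau(y)}\int\sigma^{-n}K\Big(\frac{y-x}\sigma\Big)\,d\mu(x).$$
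Along a trajectory, $\frac d{d\tau}\log p_\tau=-\operatorname{tr}A_\tau$, and $z=(y-x)/\sigma$ satisfies $\dot z=z-\varepsilon_\tau$. By (b), $|\frac d{d\tau}\log M|\le C(1+H)$. ∎

### 3.2 Oscillation of the Transported Plane

Let $(y_s)$ be the trajectory through $y$ at level $\tau>a$. Define
$$H^*_\tau(y)=\sup_{a\le s<\tau}\frac1{\tau-s}\int_s^\tau H_t(y_t)\,dt,\qquad \Omega_\tau=\min(1,H^*_\tau).$$

**Lemma 4 (Oscillation).** *There is $c_1>0$ such that $\|P_\tau(y')-P_\tau(y)\|\le C\,\Omega_\tau(y)$ whenever $|y'-y|\le c_1\sigma$.*

*Proof.* We may assume $H^*_\tau(y)\le\beta$ for a small constant $\beta$, since otherwise the claim is trivial. Write $H_s=H_s(y_s)$ and $u=\tau-s$. Some $t\in[s,\min(s+1,\tau)]$ has $H_t\le\beta(1+u)$. Lemma 3(c) then gives $1+H_s\le Ce^{C\beta u}$.

Follow both trajectories backwards. As long as $y'_s$ stays in the ball of Lemma 3(b) about $y_s$, Grönwall's inequality gives
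$$e^{s}|y_s'-y_s|\le c_1e^{-(1-C\beta)u}.$$
For small $\beta$ and $c_1$, this keeps $y_s'$ within half the radius of that ball. The estimate therefore holds on all of $[a,\tau]$, and
$$\|A_s(y_s')-A_s(y_s)\|\le CH_se^{-(1-C\beta)u}.$$
Both projectors solve $\dot P=(I-P)AP+PA(I-P)$, with the same value at level $a$. A second use of Grönwall's inequality bounds their difference at level $\tau$ by $C\int_a^\tau H_se^{-u/2}ds\le CH^*_\tau(y)$. ∎

*Proof of Theorem 2.* For a fixed plane, $\frac d{d\tau}\log|J_\tau\omega|=\operatorname{tr}(P_\tau A_\tau)$, and
$$\mathbb E\operatorname{tr}(P_\tau A_\tau)=\sigma^2\int\operatorname{tr}(P_\tau\nabla^2p_\tau)-\mathbb E|P_\tau\varepsilon_\tau|^2 .$$
Let $\bar P$ be a mollification of $P_\tau$ at radius $c_1\sigma$. By Lemma 4, $\|\bar P-P_\tau\|+\sigma\|\nabla\bar P\|\le C\Omega_\tau$. Split $P_\tau=\bar P+(P_\tau-\bar P)$ in the integral and integrate the first part by parts. Lemma 3(b) gives
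$$|\mathbb E\operatorname{tr}(P_\tau A_\tau)|\le\mathcal I(\tau)+C\,\mathbb E[\Omega_\tau H_\tau]\le\mathcal I(\tau)+C\,\mathbb E[\Omega_\tau^2+G_\tau^2].$$

Along each trajectory $H^*\le G^*+(G^2)^*$, where the star denotes the same maximal operator. The strong $L^2$ maximal inequality handles $G^*$. The weak $L^1$ inequality gives
$$\int_a^b\min\big(1,(G^2)^*\big)^2d\tau=\int_0^12t\,\big|\{(G^2)^*>t\}\big|\,dt\le C\int_a^bG^2\,d\tau .$$
Thus $\int_a^b\Omega^2\le C\int_a^bG^2$. By Lemma 3(a), identity (2) and $\mathcal I\le n$,
$$|\mathbb E\log|J_b\omega||\le C\big(1+h(p_a)-h(p_b)\big).$$

Finally, average over a uniformly random $k$-plane. If $\omega_*$ is the top right singular plane of $J$, then $|\langle\omega,\omega_*\rangle|\le|J\omega|/\|\wedge^kJ\|\le1$. The mean of $\log|\langle\omega,\omega_*\rangle|$ is a finite constant. So the same bound holds for $\mathbb E\log(s_1\cdots s_k)$, and we subtract consecutive values of $k$. ∎

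## 4 The One-Ninth Law

We now look for the sharp constant. From here on the schedule is arbitrary.

**Definition 5 ((F$_\eta$): Flatness).** The distribution $\mu$ satisfies (F$_\eta$) if $\sup_y|\varepsilon_\tau(y)|\le\eta$ for all sufficiently large real $\tau$.

Throughout, $\eta$ is smaller than a constant depending on $n$. We restart the chain at a level $\tau_0\ge0$ of $\mathcal T$ beyond which the bound holds. By (1), the sampler $\Phi=\lim X_\tau$ exists and
$$|\Phi-X_\tau|\le\eta\sigma. \tag{3}$$

### 4.1 Distortion and Averaging

Write $\mathsf J_\tau=J_\tau\circ X_\tau^{-1}$ for the Jacobian as a function of the current position.

**Lemma 6 (Distortion).** *Under (F$_\eta$), for every unit vector $v$,*
$$\|A_\tau\|+\sigma\|\nabla A_\tau\|\le C\eta,\qquad \sigma\|(\partial_v\mathsf J_\tau)\mathsf J_\tau^{-1}\|\le C\eta .$$
*Consequently $P_\tau$ and $\log|\mathsf J_\tau\omega|$ are $C\eta/\sigma$-Lipschitz for every plane $\omega$.*

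*Proof.* Differentiate $p_\tau=\int\phi(z)\tilde p(\cdot+\sigma z)\,dz$, placing one derivative on $\tilde p$ and the others on $\phi$. Since $\log\tilde p$ is $\sqrt2\eta/\sigma$-Lipschitz, we get $\sigma^j\|\nabla^jp_\tau\|\le C\eta\,p_\tau$ for $j=1,2,3$. This proves the first bound.

Let $\Gamma$ be the supremum of the second quantity over positions and directions. It is zero at $\tau_0$. A step with $\theta=1-\sigma'/\sigma$ has Jacobian $B=I+\theta A_\tau$. With $v'=B^{-1}v$, the new logarithmic derivative is
$$(\partial_{v'}B)B^{-1}+B(\partial_{v'}\mathsf J_\tau)\mathsf J_\tau^{-1}B^{-1}.$$
Hence the new supremum satisfies
$$\Gamma'\le(1-\theta)(1+C\eta\theta)^3(\Gamma+C\eta\theta)\le(1-\theta/2)(\Gamma+C\eta\theta),$$
which preserves the bound $\Gamma\le2C\eta$. For the flow, let the mesh tend to zero. ∎

Call a probability density $w$ *slow at level $a$* if $\log w$ is $C_*\eta e^a$-Lipschitz, where $C_*$ is a sufficiently large fixed constant. Fix $L\ge1$ with $\eta L\le c$. Divide the schedule into blocks at levels $\tau_0=b_0<b_1<\cdots$ with $L\le b_{r+1}-b_r\le L+1$.

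**Lemma 7 (From Averages to Seeds).** *Let $U_\tau$ be a combination of at most two functions $\log|J_\tau\omega|$, with coefficients in $[-1,1]$. Regard $U_{b_{r+1}}-U_{b_r}$ as a function of the position at level $b_r$. Suppose that, for all large $r$, its mean under every density slow at that level is at most $\beta_r$. Then for almost every seed*
$$\limsup_{N\to\infty}\frac1N\Big(U_{b_N}-\sum_{r<N}\beta_r\Big)\le0 .$$

*Proof.* For $0<t\le1$ put $Z_r=\int e^{-\eta|x|+tU_{b_r}(x)}dx$. Normalise the integrand and push it forward by $X_{b_r}$. The resulting density is slow, by Lemma 6 (applied also to $\log\det\mathsf J$) and because $X_\tau^{-1}$ is $e^\tau$-Lipschitz.

The increments of $U$ are bounded by $C$. Hoeffding's lemma therefore gives $Z_{r+1}\le Z_r\exp(t\beta_r+Ct^2)$ for large $r$. By Markov's inequality and Borel–Cantelli, the upper limit is at most $Ct$ almost everywhere. Let $t\to0$ along a sequence. ∎

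### 4.2 Volume Growth over One Block

Consider a block $[a,b)$ and the trajectory $(y_\tau)$ with $y_a=y$. Put $P=P_a(y)$ and
$$S(y)=\int_{[a,b)}A_\tau(y_\tau)\,dm,\qquad Y_\omega(y)=\log\frac{|J_b\omega|}{|J_a\omega|},\qquad Q_P(S)=\tfrac12\operatorname{tr}(PS^2)-\operatorname{tr}(PSPS).$$

**Lemma 8 (Block Expansion).** *For every density $w$ slow at level $a$,*
$$\int w\,Y_\omega=\int w\,Q_P(S)+O(\eta^2+\eta^3L^3), \tag{4}$$
$$\int w\,Q_P(S)=\int w\Big(\tfrac12\operatorname{tr}(PS)\operatorname{tr}S-(\operatorname{tr}PS)^2\Big)+O(\eta^3L^3). \tag{5}$$

*Proof.* Write the block map as $y+\psi(y)$ and put $E=\nabla\psi$. By (1) and Lemma 6,
$$|\psi|\le\eta e^{-a},\qquad\|E\|+\|S\|\le C\eta L,\qquad\|E-S\|\le C\eta^2L^2 .$$
Since $S$ is symmetric, Taylor expansion gives
$$Y_\omega=\tfrac12\log\det\big(I+P(E+E^\top+E^\top E)P\big)=\operatorname{tr}(PE)+Q_P(S)+O(\eta^3L^3).$$
We have $\|\nabla(wP)\|\le C\eta e^aw$. Integration by parts therefore gives $\int w\operatorname{tr}(PE)=O(\eta^2)$, with no dependence on $L$. This proves (4).

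Every $2\times2$ minor of $E$ is a divergence:
$$E_{ij}E_{kl}-E_{il}E_{kj}=\partial_j(\psi_iE_{kl})-\partial_l(\psi_iE_{kj}).$$
For $M\in\{P,I\}$, the difference $\operatorname{tr}(PE)\operatorname{tr}(ME)-\operatorname{tr}(PEME)$ is the sum of these minors with coefficients $P_{ji}M_{lk}$. By another integration by parts, its mean under $w$ is $O(\eta^3L)$. Replacing $E$ by $S$ costs $O(\eta^3L^3)$. The two choices of $M$ give (5). ∎

### 4.3 The Inequality

**Theorem 9 (One-Ninth Law).** *Assume (F$_\eta$). For every schedule and almost every seed, each Lyapunov spectrum satisfies $|\ell_i|\le C\eta^2$ and*
$$9\,\ell^+\le\ell^-+C\eta^{7/3}.$$

*Proof.* With $L=1$, (4) gives $|\int wY_\omega|\le C\eta^2$. Apply Lemma 7 to $\pm\log|J_\tau\omega|$ for the coordinate planes. Singular values change by a bounded factor within a block, so $|\ell_i|\le C\eta^2$.

Now take $L=\eta^{-1/3}$, so that all errors in Lemma 8 are $O(\eta^2)$. Let $Y_{\det}$ be the increment of $\log\det J$, for which $P=I$. Adding the two expansions completes a square:
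$$\int w\Big(Y_\omega+\tfrac18Y_{\det}\Big)=-\int w\Big(\operatorname{tr}(PS)-\tfrac14\operatorname{tr}S\Big)^2+O(\eta^2)\le C\eta^2 .$$
Apply Lemma 7 to each coordinate plane, and note that $N$ blocks have total length at least $NL$. For $0\le k\le n$ we obtain
$$\sum_{i\le k}\ell_i+\frac18\sum_{i\le n}\ell_i\le C\eta^{7/3}. \tag{6}$$
If $k$ is the number of positive exponents, the left side equals $(9\ell^+-\ell^-)/8$. ∎

## 5 Classification of the Spectra

A small ripple in the data density with unit normal $\xi$ produces a matrix $S$ proportional to $\xi\xi^\top$. Its effect on a plane is governed by
$$Q_P(\xi\xi^\top)=\tfrac12\,q(|P\xi|^2),\qquad q(W)=W-2W^2. \tag{7}$$
On $[0,1]$ the function $q$ rises from $0$ to $\frac18$ and then falls to $-1$. We will add ripples at all scales and choose their directions to use this whole range.

### 5.1 Riesz Cascades

Fix a constant $C_0$ depending on $n$. Let $f_1,f_2,\dots$ be real functions with $|f_j|\le C_0$ and Fourier support in $\{\frac12\le|\xi|\le2\}$. Put
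$$\rho(y)\propto e^{-\sqrt{1+|y|^2}},\qquad R_{l,N}(y)=\prod_{l<j\le N}\big(1+\delta f_j(10^jy)\big),$$
where $\int\rho=1$. Let $g$ be the standard Gaussian density.

**Lemma 10 (Score of a Cascade).** *For small $\delta$, the normalised measures $\rho R_{0,N}\,dy$ converge weakly to a probability measure $\mu$, uniformly in $(f_j)$ against each bounded Lipschitz test function. For $\sigma\le\delta^2$ we have $|\varepsilon_\tau|\le C\delta$ and*
$$A_\tau(y)=\delta\sum_{j\ge1}\int\nabla^2g(z)\,f_j\big(10^j(y+\sigma z)\big)\,dz+O(\delta^2). \tag{8}$$
*The $j$-th integral is $O(e^{-|\tau-j\log10|})$.*

*Proof.* If $F$ is bounded with Fourier support in $\{|\xi|\ge\kappa\}$ and $\varphi\in W^{1,1}$, then
$$\Big|\int\varphi F\Big|\le C\kappa^{-1}\|\nabla\varphi\|_1\|F\|_\infty. \tag{9}$$
To see this, subtract from $\varphi$ a mollification with Fourier support in $\{|\xi|\le\kappa/2\}$.

Write $F_j=f_j(10^j\cdot)$. Telescoping gives
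$$R_{l,N}=1+\delta\sum_{l<j\le N}F_j+\delta\sum_{l<j\le N}(R_{l,j-1}-1)F_j .$$
Both $j$-th terms have Fourier support in $\{|\xi|\ge10^j/4\}$, and $|R_{l,j-1}-1|\le C\delta2^{j-l}$. By (9), the series converge uniformly when tested against $\varphi$, and
$$\lim_N\int\varphi R_{l,N}=\int\varphi+\delta\sum_{j>l}\int\varphi F_j+O\big(\delta^210^{-l}\|\nabla\varphi\|_1\big). \tag{10}$$
Take $l=0$ and let $\varphi$ be $\rho$ times a bounded Lipschitz function. This gives convergence, with total mass $1+O(\delta)$. Cutoffs supported outside large balls give tightness.

Now fix $y$ and $\sigma\le\delta^2$. Put $l=\lfloor\tau/\log10\rfloor$ and $B(z)=(\rho R_{0,l})(y+\sigma z)/(\rho R_{0,l})(y)$. Bernstein's inequality gives $|\nabla f_j|\le C$. It follows that $|B-1|+|\nabla B|\le C\delta e^{|z|}$ and
$$B(z)=1+\delta\sum_{j\le l}\big(F_j(y+\sigma z)-F_j(y)\big)+O(\delta^2e^{|z|}).$$
Up to a common positive factor, the quantities $(-\sigma)^i\nabla^ip_\tau(y)$, for $i=0,1,2$, equal
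$$\lim_N\int\nabla^ig(z)\,B(z)\,R_{l,N}(y+\sigma z)\,dz .$$
Apply (10) in the variable $z$, where $10^l\sigma\asymp1$. By (9), replacing $B$ by $1$ in the sum over $j>l$ costs $O(\delta^2)$. The limit is thus $1+O(\delta)$ for $i=0$, is $O(\delta)$ for $i=1$, and is the right side of (8) for $i=2$. The bound on the $j$-th integral follows from $\int\nabla^2g=0$ when $j\le l$, and from (9) when $j>l$. Taking logarithmic derivatives finishes the proof. ∎

Every cascade therefore satisfies (F$_{C\delta}$). We restart all of them at the first level $\tau_0\in\mathcal T$ with $e^{-\tau_0}\le\delta^2$.

### 5.2 Tuned Cascades

Fix a real radial Schwartz function $\zeta$ whose Fourier transform is supported in $\{\frac12\le|\xi|\le2\}$ and equals $1$ on the unit sphere. Tile $\mathbb R^n$ by cubes $D$ of side $\delta^{-1/2}$, with centres $z_D$. For each $j$ and $D$, let $\pi_{j,D}$ be a probability on at most $2^n$ unit vectors, where distinct vectors satisfy $|\xi\pm\xi'|\ge c$. Set
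$$f_j=\zeta*\sum_D\mathbf 1_D\sum_\xi\sqrt{2\pi_{j,D}(\xi)}\,\cos\langle\xi,\cdot\rangle . \tag{11}$$

Let $P^k_\tau$ be the transported projector of $\omega_k=e_1\wedge\dots\wedge e_k$. Let $t_j$ be the first level of $\mathcal T$ that is at least $\max(\tau_0,j\log10)$. Given $\lambda_1\ge\dots\ge\lambda_n$ with partial sums $\Lambda_k$, call the cascade *tuned to $\lambda$* if
$$\sum_\xi\pi_{j,D}(\xi)\;q\big(|P^k_{t_j}(10^{-j}z_D)\,\xi|^2\big)=\Lambda_k\qquad\text{for all }j,D,k. \tag{12}$$

**Proposition 11 (Spectrum of a Tuned Cascade).** *For a cascade tuned to $\lambda$ and almost every seed, each Lyapunov spectrum has the form*
$$\ell=\kappa\delta^2(\lambda+o(1)),\qquad c\le\kappa\le C,$$
*with $o(1)$ uniform as $\delta\to0$. For the flow one may take $\kappa=1/(2\log10)$.*

*Proof.* Fix $L\ge10$. For a block $[a,b)$ put
$$c_j=\int_{[a,b)}(10^j\sigma)^2e^{-(10^j\sigma)^2/2}\,dm,\qquad v=\tfrac12\sum_jc_j^2 .$$
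We have $c_j\le Ce^{-\operatorname{dist}(j\log10,[a,b])}$, and $c_j\ge c$ when $j\log10\in[a,b-2]$. Hence $v\asymp L$. For the flow the integrand has integral $1$ over $\mathbb R$, so $v=(b-a)/(2\log10)+O(1)$.

*One block.* We claim that, as $\delta\to0$ with $L$ fixed,
$$\int w\,Q_{P^k_a}(S)=\delta^2\big(v\Lambda_k+o(1)\big), \tag{13}$$
uniformly over all late blocks and all slow $w$.

By Lemma 6, replacing $y_\tau$ by $y$ in the definition of $S$ costs $O_L(\delta^2)$. Insert (8), and retain only those $j$ with $\operatorname{dist}(j\log10,[a,b])\le L'$. The others contribute $O_L(\delta e^{-L'})$ to $S$. We let $\delta\to0$ first and $L'\to\infty$ afterwards.

For retained $j$, the cubes $10^{-j}D$ have side of order $\delta^{-1/2}e^{-a}$. Thus $\log w$ and $P_a^k$ vary by $o(1)$ on each of them. Between levels $a$ and $t_j$, trajectories move by $O_{L,L'}(\delta e^{-a})$ and planes turn by $O_{L,L'}(\delta)$. Therefore
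$$P^k_a(y)=P^k_{t_j}(10^{-j}z_D)+o(1)\qquad\text{for }y\in10^{-j}D .$$

Next tile space by cells of side $\delta^{-1/4}e^{-a}$. Discard the cells within one side length of the boundary of a retained cube. Their total mass under $w$ is $o(1)$. On each remaining cell, the rapid decay of $\zeta$ and $g$ gives
$$S(y)=-\delta\sum_jc_j\sum_\xi\sqrt{2\pi_{j,D}(\xi)}\;\xi\xi^\top\cos\langle10^j\xi,y\rangle+o(\delta),$$
where $10^{-j}D$ is the cube containing the cell. Sums and differences of distinct frequencies have size at least $c_{L'}e^a$. So the cross terms in the quadratic form average to $o(\delta^2)$ on the cell, and each squared cosine averages to $\frac12+o(1)$. Equations (7) and (12) now give (13).

*The whole chain.* Let $V_N\asymp NL$ be the sum of $v$ over the first $N$ blocks. Take $\delta$ small in terms of $L$. By (4), (13) and Lemma 7 with both signs, almost every seed satisfies
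$$\log|J_{b_N}\omega_k|=\delta^2\Lambda_kV_N+O(\delta^2N) \tag{14}$$
for large $N$. The implied constant does not depend on $L$.

*Singular values.* We adapt Lyapunov's argument for triangular systems. In the QR decomposition of $J_{b_N}$, the triangular factor is a product $T_N\cdots T_1$ of upper triangular matrices of bounded norm. By (14), for large $N$ and all $r\le N$, the $i$-th diagonal entry of $T_r\cdots T_1$ is $\exp(\delta^2\lambda_iV_r+O(\delta^2N))$.

The matrices $\wedge^kT_r$ are also triangular. Each entry of their product is a sum of at most $CN^C$ terms. Each term consists of fewer than $2^n$ off-diagonal factors, separated by runs of diagonal factors. Since $\lambda$ is ordered, a run from $r$ to $r'$ contributes at most $\exp(\delta^2\Lambda_k(V_{r'}-V_r)+C\delta^2N)$. Hence
$$\log\|\wedge^kJ_{b_N}\|\le\delta^2\Lambda_kV_N+C\delta^2N$$
for large $N$, and (14) is the matching lower bound. Divide by $b_N\asymp NL$. The error is $O(\delta^2/L)$, and $L$ was arbitrary. ∎

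### 5.3 Every Admissible Spectrum Occurs

Condition (12) is circular: the planes depend on the score, which depends on all the ripples. A fixed point argument resolves this.

**Theorem 12 (Classification).** *Fix a schedule and a nonzero vector $\lambda_1\ge\dots\ge\lambda_n$. The following are equivalent.*

(a) *$9\lambda^+\le\lambda^-$.*

(b) *For every small $\eta$ there is a distribution satisfying (F$_\eta$) such that, at almost every seed, each Lyapunov spectrum equals $\kappa\eta^2(\lambda+o(1))$. Here $\kappa$ lies between two positive constants independent of $\eta$, and $o(1)$ is uniform as $\eta\to0$.*

*Proof.* If (b) holds, divide the inequality of Theorem 9 by $\kappa\eta^2$ and let $\eta\to0$.

Assume (a). Then $\sum\lambda_i<0$, so we may rescale to $\Lambda_n=-1$. Condition (a) becomes $\max_k\Lambda_k\le\frac18$. The sequence $0=\Lambda_0,\Lambda_1,\dots,\Lambda_n$ is concave. Let $k_*$ be an index at which it is largest, and set
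$$W_k=\begin{cases}\frac14\big(1-\sqrt{1-8\Lambda_k}\big),&k\le k_*,\\[2pt]\frac14\big(1+\sqrt{1-8\Lambda_k}\big),&k>k_*.\end{cases}$$
Then $0=W_0\le W_1\le\dots\le W_n=1$ and $q(W_k)=\Lambda_k$.

Let $\mathcal K$ be the set of arrays $(\xi_{j,D})$ of vectors in the closed unit ball. It is convex, and compact in the product topology. An array defines a cascade through (11), with $\pi_{j,D}$ the point mass at $\xi_{j,D}$. Lemma 10 applies whether or not these vectors have unit length. Let $u_1,\dots,u_n$ be the Gram–Schmidt orthonormalisation of the columns of $\mathsf J_{t_j}(10^{-j}z_D)$ for this cascade, and define
$$\xi'_{j,D}=\sum_{i=1}^n\sqrt{W_i-W_{i-1}}\;u_i .$$

The map $\xi\mapsto\xi'$ is continuous on $\mathcal K$. Indeed, if arrays converge coordinatewise, each $f_j$ converges pointwise and boundedly. By the uniformity in Lemma 10, the measures converge weakly. Then $p_\tau$ and all its derivatives converge locally uniformly in $(\tau,y)$. Hence $X_{t_j}$, its inverse and its Jacobian converge locally uniformly.

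The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point, every $\xi_{j,D}$ is a unit vector with $|P^k_{t_j}(10^{-j}z_D)\xi_{j,D}|^2=W_k$. The cascade is therefore tuned to $\lambda$. Apply Proposition 11 with $\delta=c\eta$. ∎

For $n\ge2$, the choice $\lambda=(\frac18,0,\dots,0,-\frac98)$ shows that the linear dependence on entropy in Theorem 2 is needed even for the positive part of the top exponent.

### 5.4 An Explicit Isotropic Fractal

For $n\ge2$, let $\pi$ give mass $\frac2{n(n+2)}$ to each coordinate vector. Spread the remaining mass $\frac n{n+2}$ evenly over the vectors $(1,\pm1,\dots,\pm1)/\sqrt n$.

**Corollary 13 (Isotropic Spectrum).** *For the cascade with $f_j=\sum_\xi\sqrt{2\pi(\xi)}\cos\langle\xi,\cdot\rangle$, every schedule and almost every seed,*
$$\ell_i=\kappa\delta^2\Big(\frac{n-4i}{n(n+2)}+o(1)\Big).$$
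*For small $\delta$, all exponents are negative if $n\le3$, and those with $i<n/4$ are positive if $n\ge5$.*

*Proof.* Under $\pi$ we have $\mathbb E\xi_i^4=\frac3{n(n+2)}$ and $\mathbb E\xi_i^2\xi_j^2=\frac1{n(n+2)}$ for $i\ne j$. All other quartic moments vanish. These are the moments of the uniform measure on the sphere. So every projector of rank $k$ satisfies
$$\mathbb E\,q(|P\xi|^2)=\frac kn-\frac{2k(k+2)}{n(n+2)}=\sum_{i\le k}\frac{n-4i}{n(n+2)} .$$
Thus (12) holds and Proposition 11 applies. ∎

## 6 Practical Implications

We assume (F$_\eta$) throughout this section.

### 6.1 The Dimension of the Samples

**Proposition 14 (Dimension Formula).** *Let $\nu$ be the output law for a seed with continuous positive density. For every seed $x$,*
$$\nu\big(B(\Phi(x),\sigma)\big)\asymp\sigma^n/\det J_\tau(x),$$
*with constants independent of $\tau$. Along a sequence defining a spectrum $\ell$, the local dimension of $\nu$ at $\Phi(x)$ is therefore $d=n+\sum_i\ell_i$.*

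*Proof.* By (3), the preimage of the ball lies between the $X_\tau$-preimages of the balls of radii $\sigma/2$ and $2\sigma$ about $X_\tau(x)$. These preimages stay in a fixed bounded set, where the seed density is bounded above and below. By Lemma 6, $\det J_\tau$ varies by a bounded factor on them. ∎

In particular, the tuned cascades produce singular laws with $n-d\asymp\delta^2$. The one-ninth law takes the form
$$\ell^+\le\tfrac18(n-d)+C\eta^{7/3}.$$
To leading order, each unit of expansion costs eight units of dimension, and no choice of schedule lowers this cost.

### 6.2 The Kaplan–Yorke Gap

The formula of Kaplan and Yorke (1979), used by Dooms (2026), assigns to a spectrum with negative sum the number
$$d_{\rm KY}=j+\frac{\ell_1+\dots+\ell_j}{|\ell_{j+1}|},$$
where $j$ is the last index with nonnegative partial sum.

**Corollary 15 (Kaplan–Yorke Gap).** *At almost every seed, each spectrum with $d<n$ satisfies*
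$$d_{\rm KY}\le n-\frac89+\frac{C\eta^{7/3}}{n-d},\qquad\text{although}\qquad d\ge n-C\eta^2 .$$
*For $n\ge2$ the constant $8/9$ is sharp.*

*Proof.* If $j\le n-2$, then $d_{\rm KY}<n-1$. Otherwise $d_{\rm KY}=n-1+u/(u+n-d)$ with $u=\sum_{i<n}\ell_i$, and (6) gives $u\le\frac18(n-d)+C\eta^{7/3}$. The vector $(\frac18,0,\dots,0,-\frac98)$ in Theorem 12 gives sharpness. ∎

The gap can be much larger. For the fractal of Corollary 13 and even $n\ge6$, we have $d_{\rm KY}\to n/2-1$ while $d\to n$. The dimension of the samples should be read from the sum of the exponents.

### 6.3 Latent Interpolation

A common use of DDIM is to move the seed along a straight line. The top exponent measures the roughness of the resulting curve.

**Proposition 16 (Dimension of an Interpolation).** *For almost every seed $x$ and direction $v$, push length measure on a sufficiently short segment centred at $x$ forward by $\Phi$. Along a sequence defining $\ell$, this measure has local dimension $1+\ell_1$ at $\Phi(x)$. That dimension is at most $1+\frac18(n-d)+C\eta^{7/3}$, and the constant $\frac18$ is sharp for $n\ge2$.*

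*Proof.* Let $\gamma_\tau(s)$ be the image of $x+sv$ at level $\tau$, for $|s|\le1$. For the restarted chain,
$$\gamma_\tau''=(\partial_{\gamma_\tau'}\mathsf J_\tau)\mathsf J_\tau^{-1}\gamma_\tau'+\mathsf J_\tau\gamma_{\tau_0}'' .$$
Lemma 6 and the bound $\|\mathsf J_\tau^{\pm1}\|\le e^{C\eta\tau}$ give $|\gamma_\tau''|\le C\eta\sigma^{-1}|\gamma_\tau'|^2$ beyond some level $\tau_1$. On arcs of length at most $10\sigma$, the direction and the logarithm of the speed thus vary by $O(\eta)$. Shorten the segment so that its image at level $\tau_1$ has length less than $e^{-\tau_1}$.

Let $l_\tau$ be the length of $\gamma_\tau$ between the parameters $0$ and $s$. If $l_\tau\le\sigma/4$, then (3) places the two outputs within $\sigma/2$ of each other. If $l_\tau\ge\sigma$, take the first level $t\in(\tau_1,\tau]$ with $l_t\ge e^{-t}$. Then $l_t\le10e^{-t}$, so the chord has length at least $\frac34e^{-t}$. By (3), the outputs are more than $\sigma/2$ apart.

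The ball $B(\Phi(x),\sigma/2)$ therefore has mass comparable to $\sigma/|\gamma_\tau'(0)|$. A uniform direction has component less than $N^{-2}$ along a given unit vector with probability $O(N^{-2})$. Borel–Cantelli along the levels $b_N$ gives $\log|\gamma_\tau'(0)|=\log s_1(J_\tau)+o(\tau)$ for almost every $v$. This proves the formula. The remaining claims follow from Theorems 9 and 12. ∎

## 7 Conclusion

An exact sampler can stretch the seed only by losing dimension. For the probability flow this holds for all data of finite variance, with a linear bound of optimal order. For flat data the exchange rate is known exactly: the spectra fill the cone $9\ell^+\le\ell^-$, for the flow and for discrete schedules alike. In this regime the suppression proposed by Dooms (2026) holds to leading order for the sum of the exponents, and the cone describes how far individual exponents can depart from it.

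We have not proved that the constant $1/9$ persists without flatness, where Theorem 2 supplies only a constant depending on $n$. Corollary 13 leaves the sign of the top exponent open for $n=4$. All statements concern the exact score, and we make no claim about trained networks.

## Notation Summary

| Symbol | Meaning |
|---|---|
| $\tau$, $\sigma=e^{-\tau}$ | Level and noise scale |
| $p_\tau$, $\varepsilon_\tau$, $A_\tau$ | Noised density, noise predictor, rescaled score Jacobian |
| $X_\tau$, $\Phi$ | Chain up to level $\tau$, and its limit |
| $J_\tau$, $\mathsf J_\tau$ | Jacobian as a function of the seed, and of the current position |
| $P_\tau$ | Projector onto a transported plane |
| $\ell^+$, $\ell^-$ | Total expansion and total contraction |
| $\eta$, $\delta$ | Flatness parameter and cascade amplitude |
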